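\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
{\theorembodyfont{\rmfamily}
\newtheorem{example}[theorem]{Example}
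\newtheorem{remark}[theorem]{Remark}}
\def\proof{\noindent{\it Proof}. \ignorespaces}
\def\endproof{\ensuremath{\quad\hfill\blacksquare}\medskip}

\begin{document}
\title{Calculus of the Kurdyka-\L ojasiewicz property\\ and a nonsmooth converse to Kurdyka's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Functions definable in an o-minimal structure can be combined freely without losing the Kurdyka-\L ojasiewicz (KL) property. In this paper, we prove the converse. All polynomial programs with equality constraints given by a family of continuous functions have the KL property if and only if the family, restricted to cubes, is definable in one o-minimal structure. This rests on a new criterion: an expansion of the real field by continuous functions is o-minimal as soon as each system of equations has a solution set with finitely many connected components. Neither smoothness nor uniform bounds are assumed. We deduce that a class of locally Lipschitz KL functions containing the polynomials is locally definable whenever it is closed under sums, minima, separable sums and changes of sign, and that KL exponents correspond exactly to polynomially bounded structures. An example shows that changes of sign cannot be omitted.
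\end{abstract}

\section{Introduction}
In what follows, $\Rn$ carries its usual inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$, and $\overline\R=(-\infty,\infty]$. The indicator function $\delta_Z$ equals $0$ on $Z$ and $\infty$ elsewhere. A \emph{box} is a product of compact intervals, some of which may be points. The words ``null'' and ``almost every'' refer to Lebesgue measure. For $A\subseteq\Rn\times\R^p$ and $t\in\R^p$, we write $A_t=\{x:(x,t)\in A\}$ for the fiber over $t$. Our subject is the following property, in which $\partial f$ is the limiting subdifferential.

\begin{defn}\label{d:KL}
A proper lsc function $f:\Rn\to\overline\R$ has the \emph{KL property} at $\bar x\in\dom\partial f$ if there are $\eta>0$ and a continuous $\varphi:[0,\eta)\to\R$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\[\varphi'\big(f(x)-f(\bar x)\big)\cdot\dist\big(0,\partial f(x)\big)\geq1\]
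for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. We speak of the \emph{concave KL property} if $\varphi$ can be taken concave, and of a \emph{KL exponent} $\theta\in[0,1)$ if one can take $\varphi(t)=c\,t^{1-\theta}$. A \emph{(concave) KL function} has the (concave) KL property at all points of $\dom\partial f$.
\end{defn}

The convergence theory of many descent methods is built on this property; see, e.g., \cite{ABRS,ABS,BST}. One way to verify it is to use calculus rules. Li and Pong~\cite{LP} gave such rules for KL exponents, and further ones appear in \cite{YLP,JO}. Wang and Wang~\cite{WW} treated sums, minima, separable sums and compositions for arbitrary concave desingularizing functions. Their sum rule requires a regularity condition, and their composition rule requires a submersion. The other way is the theorem of Kurdyka~\cite{Kur}, extended to nonsmooth functions in~\cite{BDLS}: functions definable in an o-minimal structure are concave KL functions. Inside such a structure, all these operations preserve the KL property unconditionally.

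A single KL function need not be definable; see \cite{BDLM} for characterizations of the property. One might therefore hope for other classes with an unconditional calculus, especially once general desingularizing functions are allowed.

\emph{The aim of this paper is to determine which families of functions can be combined freely without losing the KL property.} We call a family \emph{tame} if it is definable, on bounded sets, in a single o-minimal structure. Our \textbf{main results} are the following:
\begin{itemize}
\item Theorem~\ref{t:main} shows that a family $\F$ of continuous functions is tame if and only if $\delta_Z+P$ is a KL function whenever $P$ is a polynomial and $Z$ is given by equations $y_i=f_i(x_i)$, $f_i\in\F$, and a polynomial equation. It is also equivalent that each compact set $Z$ of this form has finitely many connected components. Corollary~\ref{c:global} is the global version of this criterion.
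\item Theorem~\ref{t:lip} states that locally Lipschitz functions and polynomials generate only KL functions under sums, minima, separable sums and changes of sign if and only if they are tame. Corollary~\ref{c:lsc} covers extended-valued lsc functions.
\item Theorem~\ref{t:exp} shows that all the functions so generated have KL exponents if and only if the structure can be chosen polynomially bounded.
\item Example~\ref{e:wild} gives a class that is not tame, has KL exponents, and is closed under sums, minima, separable sums and composition with polynomial maps.
\end{itemize}

The closest earlier results come from model theory. Wilkie~\cite[Theorem 1.9]{Wil} proved that an expansion of the real field by $C^\infty$ functions is o-minimal if, for each quantifier-free definable set, the number of components of its affine sections is bounded \emph{uniformly}. Karpinski and Macintyre~\cite{KM} relaxed smoothness to the existence of $C^N$ descriptions for all $N$. Lion~\cite{Lion} removed the uniformity for algebras of smooth functions that are \emph{closed under partial differentiation}, asking only for finiteness of regular zeros. This is the criterion used in the recent paper~\cite[Theorem 7.3]{Trans}. Corollary~\ref{c:global} needs no smoothness, no derivatives and no uniformity. This matters here because the KL property is a pointwise condition on nonsmooth functions.

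The paper is organized as follows. Section~\ref{s:pre} lists the known results that we use. Section~\ref{s:main} contains the main theorems and the example, and Section~\ref{s:con} discusses open questions. The Appendix contains three supplementary lemmas and the construction of the o-minimal structure.

\section{Preliminaries and facts}\label{s:pre}
We follow \cite{Cla,RW} for subgradients and \cite{vdD} for o-minimality.

\begin{defn}
A vector $\xi$ is a \emph{Fr\'echet subgradient} of $f$ at $x\in\dom f$ if $f(x')\geq f(x)+\ip{\xi}{x'-x}+o(\norm{x'-x})$. The set $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$, and $x$ is \emph{stationary} if $0\in\partial f(x)$. For locally Lipschitz $f$, let $\overline\nabla f(x)$ be the set of limits of gradients at points of differentiability $x_k\to x$, and let $\partial^cf(x)=\conv\overline\nabla f(x)$.
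\end{defn}

\begin{fact}\label{f:clarke}\emph{\cite[Section 2.3 and Theorem 2.5.1]{Cla}, \cite[Chapter 9]{RW}}
For locally Lipschitz functions the following hold.

(i) The maps $\overline\nabla f$, $\partial f$ and $\partial^cf$ have nonempty values and closed graphs, and are locally bounded. Moreover, $\partial f\subseteq\partial^cf=-\partial^c(-f)$.

(ii) If $v=v_0\circ V$ with $V=(v_1,\ldots,v_k)$, then
\[\partial^cv(z)\subseteq\conv\Big\{\sum_j\zeta_j\xi_j:\zeta\in\partial^cv_0(V(z)),\ \xi_j\in\partial^cv_j(z)\Big\}.\]
\end{fact}

\begin{fact}\label{f:mp}\emph{\cite{Cha}}
Let $h:\Rn\to\R$ be locally Lipschitz and coercive, and let $c$ be the infimum, over all paths from $a$ to $b$, of the maximum of $h$ on the path. If $c>\max\{h(a),h(b)\}$, then some $z$ satisfies $h(z)=c$ and $0\in\partial^ch(z)$.
\end{fact}

\begin{defn}
An \emph{o-minimal structure} is a sequence of Boolean algebras of subsets of $\Rn$, $n\in\N$, that contains the semialgebraic sets, is closed under products and coordinate projections, and whose subsets of $\R$ are finite unions of points and intervals. Its sets, and functions with graphs among them, are called \emph{definable}. It is \emph{polynomially bounded} if each definable function on $\R$ is $O(x^N)$ at $+\infty$ for some $N$.

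A family of lsc functions is \emph{tame} if one o-minimal structure contains $B\cap\epi f$ for every member $f$ and every box $B$. For continuous real-valued functions, this means that all restrictions to boxes are definable.
\end{defn}

\begin{fact}\label{f:kur}\emph{\cite{Kur}, \cite[Theorem 14]{BDLS}, \cite[Section 4.3]{ABRS}}
A proper lsc definable function is a concave KL function, with definable $\varphi$.
\end{fact}
The KL property at $\bar x$ depends only on $\epi f$ near $(\bar x,f(\bar x))$, so Fact~\ref{f:kur} applies to tame functions. In a polynomially bounded structure it yields a KL exponent, since $\varphi'(t)\leq\varphi(t)/t\leq t^{a-1}$ near $0$ for some $a\in(0,1)$.

\begin{fact}\label{f:miller}\emph{\cite{Mil}}
An o-minimal structure is polynomially bounded or defines the exponential function on $\R$.
\end{fact}

\begin{fact}\label{f:top}
(i) \emph{\cite[\S50]{Kura}} Connected open subsets of a compact locally connected metric space are arcwise connected.

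(ii) \emph{\cite[\S61]{Kura}} If a compact locally connected subset of $\R^2$ separates two points, then it contains a simple closed curve that separates them.

(iii) \emph{\cite{Bro}} A continuous function on a square that is nonpositive on the bottom side and nonnegative on the top side vanishes on a compact connected set meeting the left and right sides.
\end{fact}

\begin{fact}\label{f:ax}\emph{\cite{Ax}}
If $\xi_1,\ldots,\xi_d\in\R[[\tau]]$, $d\geq1$, have no constant terms and are linearly independent over $\mathbb Q$, then $\R(\xi_1,\ldots,\xi_d,e^{\xi_1},\ldots,e^{\xi_d})$ has transcendence degree at least $d+1$ over $\R$.
\end{fact}

We also use the standard properties of the Brouwer degree~\cite[Chapter 1]{Dei}. The \emph{index} of an isolated zero is the degree on a small ball around it.

\section{Calculus of the KL property and tameness}\label{s:main}

Unless stated otherwise, $\F$ is a family of continuous real-valued functions, each defined on some Euclidean space.

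\begin{defn}\label{d:feas}
(i) A \emph{feasible set} is a set
\[Z=\{(x_1,y_1,\ldots,x_m,y_m,w):\ y_i=f_i(x_i)\text{ for }1\leq i\leq m,\ \ Q(x,y,w)=0\},\]
where $m\geq0$, the functions $f_i\in\F$ need not be distinct, $w$ is a vector of further variables and $Q$ is a polynomial.

(ii) A \emph{term} is a function obtained by composition from $\F$, the polynomials and the absolute value. A \emph{$\K$-set} is a coordinate projection of the set of zeros of a term in a box. A \emph{$\K_\sigma$-set} is a countable union of $\K$-sets.
\end{defn}

Here is our first main result.

\begin{theorem}\label{t:main}
For a family $\F$ of continuous functions, the following are equivalent:
\begin{itemize}
\item[(i)] $\F$ is tame.
\item[(ii)] $\delta_Z+P$ is a concave KL function for every nonempty feasible set $Z$ and every polynomial $P$.
\item[(iii)] $\delta_Z+\norm{\cdot-\bar z}^2$ has the KL property at $\bar z$ for every compact feasible set $Z$ and every $\bar z\in Z$.
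\item[(iv)] Every compact feasible set has finitely many connected components.
\end{itemize}
\end{theorem}

The difficult implication is (iv)$\Rightarrow$(i), and we prepare for it first. Maxima and minima of two terms are terms. Hence the $\K$-sets are closed under finite unions, intersections and products, under polynomial images and fibers, and under imposing equations or nonstrict inequalities between terms.

Every $\K$-set is a projection of a compact feasible set. To see this, name each subterm by a new variable, write $b=|a|$ as $b^2=a^2$, $b=c^2$, and describe the box with squared slack variables. Thus (iv) implies
\begin{equation}\label{F}
\text{every $\K$-set has finitely many connected components.}\tag{F}
\end{equation}
Under (\ref{F}), intersecting with small boxes shows that $\K$-sets are locally connected. Moreover, a $\K$-set in $\R$ is finite or contains an interval, and a $\K_\sigma$-set in $\R$ is countable or contains an interval.

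We call $(A,\Gamma)$ an \emph{admissible pair} if $A$ is a bounded set and $\Gamma$ is a null $\K$-set containing the boundary of $A$. No definability is required of $A$. For an admissible pair in $\R\times\R^p$, let $\nu(t)$ be the supremum of those $k$ for which there are points $y_0<\cdots<y_k$ outside $\Gamma_t$ lying alternately inside and outside $A_t$.

For a set $\Gamma$ in the $(s,y)$-plane, put
\[\Gamma^{[2]}=\{(s,y,\hat y):(s,y),(s,\hat y)\in\Gamma,\ y\leq\hat y\},\qquad q(s,y,\hat y)=\hat y-y.\]
A \emph{bridge} is an arc in $\Gamma^{[2]}$, i.e., a homeomorphic image of $[0,1]$, on which $q$ vanishes exactly at the two endpoints. Its \emph{height} is the maximum of $q$ on it.

The next proposition is the key step. It turns finiteness into uniform finiteness by removing the parameters one at a time.

\begin{proposition}\label{p:unif}
Assume (\ref{F}). Then $\nu$ is bounded on $\R^p$ for every admissible pair in $\R\times\R^p$.
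\end{proposition}
\proof If $p=0$, then $\Gamma$ is finite and there is nothing to prove. Let $p\geq1$.

\textbf{Step 1: Reduction to finite fibers.} By Fubini's theorem, there is a countable dense set $D\subseteq\R$ such that $\Gamma^\rho=\{t:(\rho,t)\in\Gamma\}$ is null for $\rho\in D$. Put $L=p+2$. We claim that for almost every polynomial map $P:\R\to\R^p$ of degree less than $L$, the $\K$-set
\[\{y:(y,t+\varepsilon P(y))\in\Gamma\}\]
is finite for all $t\in\R^p$ and all $\varepsilon>0$.

If this set is infinite, it contains an interval, hence distinct points $\rho_1,\ldots,\rho_L\in D$. Then $P(\rho_l)=(\gamma_l-t)/\varepsilon$ with $\gamma_l\in\Gamma^{\rho_l}$. Fix $\rho_1,\ldots,\rho_L$. A coordinate projection of $(t,\varepsilon,\gamma_1,\ldots,\gamma_L)$ that omits fewer than $L$ coordinates retains some $\gamma_l$ entirely, so it has a null image. In the terminology of Lemma~\ref{l:dim}, these tuples therefore form a set of dimension at most $p+1+L(p-1)=Lp-1$. By that lemma, $(P(\rho_l))_l$ lies in a null subset of $\R^{Lp}$. The map $P\mapsto(P(\rho_l))_l$ is a linear isomorphism and $D$ is countable, so the claim follows.

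Fix such a $P$ and a large box $B\subseteq\R^p$, and set
\begin{align*}
\tilde A&=\{(\varepsilon(1-\varepsilon)y,t,\varepsilon):0<\varepsilon<1,\ (y,t+\varepsilon P(y))\in A\},\\
\tilde\Gamma&=\{(\varepsilon(1-\varepsilon)y,t,\varepsilon):0\leq\varepsilon\leq1,\ (y,t+\varepsilon P(y))\in\Gamma\}\cup\big(\{0\}\times B\times\{0,1\}\big).
\end{align*}
This is an admissible pair, and all fibers $\tilde\Gamma_{(t,\varepsilon)}$ are finite. An alternating sequence for $(A,\Gamma)$ at $t$ gives one for $(\tilde A,\tilde\Gamma)$ at $(t,\varepsilon)$ when $\varepsilon>0$ is small.

It thus suffices to prove the proposition for pairs in which \emph{every} fiber of $\Gamma$ is finite. We do so by induction on $p$. Write the parameter as $(s,t)\in\R\times\R^{p-1}$, and let $A(t)$ and $\Gamma(t)$ be the slices of $A$ and $\Gamma$ in the $(s,y)$-plane.

\textbf{Step 2: A system in which $s$ is an unknown.} Let $I$ be a compact interval whose interior contains all coordinates of all points of $\Gamma$. For $\omega=(\omega_1,\omega_2,\omega_3)\in I^9$, where $\omega_j=(s_j,y_j,\hat y_j)$, put
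\[(\lambda_1,\lambda_2,\lambda_3)=P_1(s_1)+P_2(s_2)+P_3(s_3).\]
Here $P_j:\R\to\R^3$ are polynomial maps of degree less than $p$. We let them range over a neighborhood of the constant map $(\frac16,\frac16,\frac16)$, so small that each $\lambda_i$ stays in $[\frac14,\frac34]$. Define
\begin{equation}\label{Psi}
\Psi(\omega)=\Big(q(\omega_1)-\lambda_1q(\omega_2),\ \ q(\omega_3)-\lambda_2q(\omega_2),\ \ \norm{\omega_1-\omega_2}^2-\lambda_3\norm{\omega_3-\omega_2}^2\Big).
\end{equation}
A \emph{solution at $t$} is a point $\omega\in(\Gamma(t)^{[2]})^3$ with $\Psi(\omega)=0$ and $q(\omega_2)>0$. A solution has $\omega_3\neq\omega_2$, so it determines the values of $\lambda_1,\lambda_2,\lambda_3$. We claim:
\begin{itemize}
\item[(a)] For almost every $(P_1,P_2,P_3)$, the set of solutions at every $t$ is countable.
\item[(b)] Given $t$ and $\rho\in\R$, for almost every $(P_1,P_2,P_3)$ no solution at $t$ has $\rho\in\{s_1,s_2,s_3\}$.
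\end{itemize}

Since the fibers of $\Gamma$ are finite, $(t,s_1,s_2,s_3)$ leaves finitely many possibilities for $\omega$. If there are uncountably many solutions at $t$, then some coordinate $s_j$, say $s_1$, takes uncountably many values on them. These values form a $\K_\sigma$-set, so they include distinct rationals $\rho_1,\ldots,\rho_p$.

Fix these rationals and $P_2,P_3$. The vector $(P_1(\rho_l))_l\in\R^{3p}$ is determined, up to finitely many possibilities, by $t$ and by the coordinates $s_2,s_3$ of the $p$ solutions. These are $3p-1$ numbers, and the relation between them and the vector is a $\K_\sigma$-set. By Lemma~\ref{l:dim}, $P_1$ lies in a null set, and Fubini's theorem gives (a). In the same way, the vector $P_1(\rho)\in\R^3$ in (b) is determined up to finitely many possibilities by two numbers. This gives (b).

Choose the $P_j$ as in (a) and fix $t$. The values of $q(\omega_2)$ on the solutions at $t$, together with $0$, form a countable $\K$-set, which is finite. By Lemma~\ref{l:three}, each bridge contains the three points of a solution. Hence
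\begin{equation}\label{height}
\text{for each $t$, the heights of the bridges in $\Gamma(t)^{[2]}$ have a positive lower bound.}
\end{equation}

\textbf{Step 3: A pair with $p-1$ parameters.} Suppose that $\nu(s^N,t^N)\geq2N$ for every $N\in\N$. By (\ref{height}), Lemma~\ref{l:plane} applies to $(A(t^N),\Gamma(t^N))$. It provides $N$ bridges and a finite set $\Sigma_N\subseteq\R$. Choose the $P_j$ anew, so that the conclusion of (a) holds and, by (b), no solution at any $t^N$ has a coordinate $s_j$ in $\Sigma_N$.

The map $\omega\mapsto q(\omega_2)(1,\omega)$ is injective where $q(\omega_2)>0$. So there is an affine function $\ell$, positive on $I^9$, such that $\psi(\omega)=q(\omega_2)\ell(\omega)$ is injective on the countable set of solutions at $t^N$, for every $N$. Put
\[\Gamma'=\big\{(\psi(\omega),t):\omega\in(\Gamma(t)^{[2]})^3,\ \Psi(\omega)=0\big\}\cup\big(\{0\}\times I^{p-1}\big).\]
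This is a $\K$-set. Its fibers are countable by (a), hence finite. In particular, there are finitely many solutions at each $t^N$.

Let $w$ equal $\dist(\cdot,\Gamma)$ on $A$ and $-\dist(\cdot,\Gamma)$ elsewhere. It is continuous and its zero set is $\Gamma$. Define $\Phi_t:I^9\to\R^9$ by
\[\Phi_t(\omega)=\Big(\big(w(y_j,s_j,t),w(\hat y_j,s_j,t)\big)_{j=1,2,3},\ \Psi(\omega)\Big).\]
The zeros of $\Phi_t$ with $\psi>0$ are exactly the solutions at $t$, and no zero lies on the boundary of $I^9$. For $z>0$ with $(z,t)\notin\Gamma'$, the degree of $\Phi_t$ on $\{\omega\in\operatorname{int}I^9:\psi(\omega)>z\}$ is therefore defined, and it is locally constant in $(z,t)$. It vanishes if $z$ is large or $t\notin I^{p-1}$. Let $A'$ be the set of such $(z,t)$ for which the degree is odd. Then $(A',\Gamma')$ is an admissible pair in $\R\times\R^{p-1}$ with finite fibers.

\textbf{Step 4: The new pair alternates often.} Fix $t=t^N$ and one of the $N$ bridges. By Lemma~\ref{l:three}, the restriction of $\Psi$ to triples of points of this bridge has degree $\pm1$ on a region in which all its zeros are solutions. There are finitely many, so one of them, say $\omega$, has odd index for the restriction.

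We show that $\omega$ has odd index for $\Phi_t$. None of its coordinates $s_j$ lies in $\Sigma_N$. By Lemma~\ref{l:plane}, the bridge is given near $\omega_j$ by $y=\gamma_j(s)$, $\hat y=\hat\gamma_j(s)$, and $A(t)$ flips across both graphs. So near $(s_j,y_j)$, for a suitable choice of sign, the functions $w(y,s,t)$ and $\pm(y-\gamma_j(s))$ never have opposite signs. Their convex combinations vanish only on $\Gamma(t)$. The same holds for $\hat\gamma_j$.

We may thus deform the first six components of $\Phi_t$ into $\pm(y_j-\gamma_j(s_j))$ and $\pm(\hat y_j-\hat\gamma_j(s_j))$, while $\omega$ remains the only zero in a fixed ball. Taking these six functions and $s_1,s_2,s_3$ as local coordinates, we see that the index of $\Phi_t$ at $\omega$ equals, up to sign, the index of the restriction of $\Psi$.

Different bridges give different solutions, because they meet only over $\Sigma_N$. Since $\psi$ is injective on the solutions, membership of $(z,t^N)$ in $A'$ changes when $z$ crosses each of $N$ distinct values. This holds for every $N$, contrary to the induction hypothesis.\endproof

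\noindent{\it Proof of Theorem~\ref{t:main}}. If (i) holds, then $\delta_Z+P$ is tame, and (ii) follows from Fact~\ref{f:kur}. Clearly (ii) implies (iii).

(iii)$\Rightarrow$(iv): Let $Z$ be any compact set with infinitely many components. Then some component is not open in $Z$. So there are $\bar z\in Z$ and $z_k\to\bar z$ in $Z$ such that no $z_k$ lies in the component of $\bar z$. By compactness, there is a set $C_k$, open and closed in $Z$, that contains $z_k$ but not $\bar z$. A point $z_k'$ of $C_k$ nearest to $\bar z$ is a local minimizer of $\delta_Z+\norm{\cdot-\bar z}^2$, hence stationary. Since $0<\norm{z_k'-\bar z}\to0$, the KL property fails at $\bar z$.

(iv)$\Rightarrow$(i): Condition (\ref{F}) holds. Starting from Proposition~\ref{p:unif}, Proposition~\ref{p:struct} in the Appendix constructs an o-minimal structure containing all $\K$-sets. These include the graphs over boxes of all members of $\F$.\endproof

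\begin{corollary}\label{c:global}
A family of continuous functions on Euclidean spaces is definable in one o-minimal structure if and only if every feasible set has finitely many connected components.
\end{corollary}
\proof Definable sets have finitely many components~\cite{vdD}. For the converse, let $\kappa(x)=x/(1+|x|)$, applied coordinatewise. For $f\in\F$ on $\Rn$, put
\[\tilde f(u)=\kappa\big(f(\kappa^{-1}(u))\big)\prod_{i=1}^n(1-u_i^2)\quad\text{on }(-1,1)^n,\]
and $\tilde f=0$ elsewhere. Then $\tilde f$ is continuous. Its graph has the form $\{(u,r):(u,r,x,f(x))\in S\text{ for some }x\}$ with $S$ semialgebraic. Semialgebraic sets are projections of algebraic sets, so every feasible set of the family $\{\tilde f\}$ is a projection of a feasible set of $\F$. By Theorem~\ref{t:main}, the family $\{\tilde f\}$ is tame. Finally, $f$ is definable from the restriction of $\tilde f$ to $[-1,1]^n$.\endproof

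We now turn to the operations studied in \cite{LP,WW}.

\begin{defn}
A \emph{calculus} is a class of proper lsc functions that contains all polynomials and is closed under sums (when proper), minima of two functions, and separable sums $(x,y)\mapsto f(x)+g(y)$. It is \emph{symmetric} if its members are real-valued and locally Lipschitz and it contains $-f$ together with $f$. A \emph{penalty function} of $\F$ is a function
\[E(x,y,w)=\sum_{i=1}^m|f_i(x_i)-y_i|+P(x,y,w),\qquad f_i\in\F,\ P\text{ a polynomial}.\]
\end{defn}
Since $|a|=-\min\{a,-a\}$, a symmetric calculus containing $\F$ contains all its penalty functions, up to the order of the variables.

A \emph{min-max function} is obtained from a term by minimizing or maximizing, successively, some of its variables over $[0,1]$. The next lemma shows that penalty functions control all min-max functions. Its use of Carath\'eodory's theorem follows the approach to nonsmooth Sard theorems in~\cite{BDDR}.

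\begin{lemma}\label{l:model}
Let $\F$ consist of locally Lipschitz functions, let $v:\Rn\to\R$ be a min-max function and let $B\subseteq\Rn$ be bounded. Then there are a penalty function $E$, a compact set $W$ and $M\geq1$ such that for all $z\in B$ and $\xi\in\partial^cv(z)$, some $\omega\in W$ satisfies
\[E(\omega)=v(z)/M\quad\text{and}\quad\dist(0,\partial E(\omega))\leq\norm\xi/M.\]
\end{lemma}
\proof A \emph{model} is a function $G(z,u)=P(z,u,f_1(u_1),\ldots,f_m(u_m))$, where $P$ is a polynomial, $f_i\in\F$, and $u=(u_0,\ldots,u_m)$ consists of disjoint blocks of variables. Let $DG(z,u)$ be the set of vectors given by the chain rule when each $\nabla f_i(u_i)$ is replaced by an arbitrary element of $\overline\nabla f_i(u_i)$. The graph of $DG$ is closed. Call a locally Lipschitz function $v$ \emph{modeled} if there is a model $G$ such that, for all $z$ and $\xi\in\partial^cv(z)$, some $u$ satisfies
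\begin{equation}\label{model}
G(z,u)=v(z),\qquad(\xi,0)\in DG(z,u),
\end{equation}
with $u$ bounded when $z$ is bounded.

It suffices to obtain (\ref{model}) for a set of vectors $\xi$ whose convex hull contains $\partial^cv(z)$. Indeed, let $u^0,\ldots,u^n$ correspond to $\xi^0,\ldots,\xi^n$. The model
\[G(z,u^0)+\sum_{j=1}^n\alpha_j\big(G(z,u^j)-G(z,u^0)\big),\]
with the $\alpha_j$ as new variables, satisfies (\ref{model}) for $\xi^0+\sum_j\alpha_j(\xi^j-\xi^0)$, because its derivative in $\alpha_j$ is $v(z)-v(z)=0$. Passing to limits, we see that it even suffices to treat $\xi=\nabla v(z)$ at points of differentiability.

Polynomials are modeled. For $f\in\F$, use $f(x)+\ip{\zeta}{z-x}$ at $x=z$, $\zeta=\nabla f(z)$. For $|z|$, use $az+b(a^2-1)$ at $a=\operatorname{sign}z$, $b=-|z|/2$. If $v_0,\ldots,v_k$ have models $G_0,\ldots,G_k$, then Fact~\ref{f:clarke}(ii) shows that $v_0\circ(v_1,\ldots,v_k)$ is modeled: use
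\[G_0(y,u^0)+\sum_{j=1}^k\zeta_j\big(G_j(z,u^j)-y_j\big)\quad\text{at }y_j=v_j(z),\ \zeta\in\partial^cv_0(y).\]

Next let $v(z)=\max_{s\in[0,1]}v_0(z,s)$ with $v_0$ modeled. The composition $\tilde v(z,s)=v_0(z,\min\{1,\max\{0,s\}\})$ is modeled, and $\tilde v(z,s)\leq v(z)$ everywhere. If $v$ is differentiable at $z$ and $s\in[0,1]$ is a maximizer, then $-(\nabla v(z),0)$ is a Fr\'echet subgradient of $-\tilde v$ at $(z,s)$. So $(\nabla v(z),0)\in\partial^c\tilde v(z,s)$, and a model of $\tilde v$, with $s$ moved into $u_0$, gives (\ref{model}) for $\nabla v(z)$. Minimization reduces to maximization by changes of sign. Thus every min-max function is modeled.

Take a model $G$ of the given $v$. Let $W$ be a compact set containing the points $\omega=(z,u,y)$, $y_i=f_i(u_i)$, that are needed for $z\in B$. Choose $M\geq1$ with $|\partial P/\partial y_i|\leq M$ on $W$, and put
\[E(z,u,y)=P(z,u,y)/M+\sum_i|f_i(u_i)-y_i|.\]
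Let $\omega$ correspond to $(z,\xi)$. Then $E(\omega)=v(z)/M$. With $\mu_i=M^{-1}(\partial P/\partial y_i)(\omega)\in[-1,1]$, we have
\[E\geq P/M+\sum_i\mu_i\big(f_i(u_i)-y_i\big),\]
with equality wherever $y_i=f_i(u_i)$ for all $i$. At such a point where all $f_i$ are differentiable, the gradient of the right-hand side is a Fr\'echet subgradient of $E$. Let these points tend to $\omega$ so that the gradients of the $f_i$ tend to the vectors used in (\ref{model}). We obtain $(\xi/M,0,0)\in\partial E(\omega)$.\endproof

\begin{theorem}\label{t:lip}
Let $\F$ be a family of locally Lipschitz functions and let $\C$ be the smallest symmetric calculus containing it. The following are equivalent:
\begin{itemize}
\item[(i)] $\F$ is tame.
\item[(ii)] Every member of $\C$ is a concave KL function.
\item[(iii)] Every penalty function of $\F$ is a KL function.
\end{itemize}
\end{theorem}
\proof If $\F$ is tame, so is $\C$, and Fact~\ref{f:kur} gives (ii). Clearly (ii) implies (iii).

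Assume (iii), and suppose that a compact feasible set $Z$ has infinitely many components. For large $R$, the term
\[h(z)=\sum_i|f_i(x_i)-y_i|+|Q(z)|+\max\{0,\norm z^2-R\}\]
is coercive and has zero set $Z$. Take $\bar z$, $z_k$ and $C_k$ as in the proof of Theorem~\ref{t:main}, and let $c_k$ be the value in Fact~\ref{f:mp} for paths from $\bar z$ to $z_k$. The line segments show that $c_k\to0$. For small $\rho>0$, every such path crosses the compact set $\{\dist(\cdot,C_k)=\rho\}$, which misses $Z$. Hence $c_k>0$.

By Fact~\ref{f:mp}, each $c_k$ is attained at a point where $0\in\partial^ch$, and these points are bounded. Lemma~\ref{l:model} gives a penalty function $E$ and a bounded sequence of stationary points $\omega_k$ with $0<E(\omega_k)\to0$. The KL property of $E$ fails at any cluster point of this sequence. This contradiction proves Theorem~\ref{t:main}(iv), and (i) follows.\endproof

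\begin{remark}
To prove tameness we used only that stationary points with values above $f(\bar x)$ cannot accumulate at $(\bar x,f(\bar x))$. Hence Theorems~\ref{t:main} and~\ref{t:lip} also hold for the generalized concave KL property of \cite{WW0,WW}. They show, moreover, that in a symmetric calculus of KL functions concavity is automatic. All products, compositions and partial minima over boxes of its members are then concave KL functions as well.
\end{remark}

Next we identify the calculi for which desingularizing functions of power type suffice.

\begin{theorem}\label{t:exp}
In the setting of Theorem~\ref{t:lip}, the following are equivalent:
\begin{itemize}
\item[(i)] $\F$ is tame with respect to a polynomially bounded structure.
\item[(ii)] Every member of $\C$ has a KL exponent at every point.
\item[(iii)] Every penalty function of $\F$ has a KL exponent at every point.
\end{itemize}
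\end{theorem}
\proof By the comment after Fact~\ref{f:kur}, only (iii)$\Rightarrow$(i) needs proof. The proof of Theorem~\ref{t:lip} gives (\ref{F}). Suppose that the structure of Proposition~\ref{p:struct} is not polynomially bounded. By Fact~\ref{f:miller}, it defines the $1$-Lipschitz function $g(x)=e^{-1/x}$ on $[0,1]$, where $g(0)=0$.

Apply Proposition~\ref{p:struct} to the graph of $g$. Use fine finite nets of the graph as the sets $S$, and unions of small grid squares missing the graph as the sets $C$. We obtain a min-max function $v(x,y,t)$ with compact zero set $K$ whose fibers $K_t$ come arbitrarily close to the graph of $g$ in the Hausdorff distance. Let $B\times B'$ be a box containing $K$, and define
\[w(x,t,\varepsilon)=\min_{(x',y)\in B}\big\{\varepsilon(y+|x-x'|)+|v(x',y,t)|\big\}.\]
If $K_t\neq\varnothing$, then $w(x,t,\varepsilon)/\varepsilon$ tends to $\min_{(x',y)\in K_t}(y+|x-x'|)$ as $\varepsilon\to0^+$, uniformly for $x\in[0,1]$. Hence $g$ is a uniform limit of functions $w(\cdot,t,\varepsilon)/\varepsilon$. Consider the min-max function
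\[m(r)=\max_{t\in B',\ \varepsilon,a\in[0,1]}\ \min_{\sigma\in[1,2]}\ \min\big\{w(a\sigma,t,\varepsilon),\ \ w(a(\sigma+r),t,\varepsilon)-2w(a\sigma,t,\varepsilon)\big\}.\]

Fix $r\in(0,1]$. For small $a>0$ and all $\sigma\in[1,2]$, we have $g(a(\sigma+r))/g(a\sigma)\geq e^{r/(6a)}>2$. Uniform approximation gives $m(r)>0$. At a maximizing $(t,\varepsilon,a)$, induction on $j$ yields $w(a(1+jr),t,\varepsilon)\geq2^jm(r)$ for $0\leq j\leq\lfloor1/r\rfloor+1$. Since $w$ is bounded on boxes, there is a constant $c_1$ with
\begin{equation}\label{flat}
0<m(r)\leq c_12^{-1/r}\quad\text{for all }r\in(0,1].
\end{equation}

Apply Lemma~\ref{l:model} to $m$ on $[0,1]$, and cover $W\cap\{E=0\}$ by finitely many neighborhoods on which $E$ has a KL exponent. We find $c_2>0$ and $\theta\in[0,1)$ such that $|m'(r)|\geq c_2m(r)^\theta$ for almost all small $r>0$. Being definable on $[0,1]$, the function $m$ is monotone near $0^+$~\cite{vdD}, and by (\ref{flat}) it increases there. Integration gives $m(r)^{1-\theta}\geq(1-\theta)c_2r$ for small $r$, contrary to (\ref{flat}).\endproof

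\begin{remark}
The function $\exp(-1/x^2)$ is used in \cite{WW} to show that rules for exponents are not enough. By Theorem~\ref{t:exp} and Fact~\ref{f:miller}, this example is unavoidable. If some member of a symmetric calculus of KL functions lacks a KL exponent, then $\exp(-1/x^2)$ is definable in every structure in which the calculus is tame.
\end{remark}

For extended-valued functions, the Fenchel conjugate $f^*$ takes the place of the change of sign.

\begin{corollary}\label{c:lsc}
Let $\C$ be a calculus containing all proper lsc semialgebraic functions. Suppose that for every $f\in\C$ it contains $\delta_{\epi f}$, and contains $f^*$ if $f^*$ is proper. If all members of $\C$ are KL functions, then $\C$ is tame.
\end{corollary}
\proof Let $X=B\cap\epi f$ be nonempty, where $f\in\C$ and $B$ is a box. Put $Y=\{(z,\norm z^2):z\in X\}$ and $g=\frac12\norm\cdot^2$. Then $\delta_Y$ and $\sigma=\delta_Y^*$ belong to $\C$. By Moreau's identity~\cite[Example 11.26]{RW}, the function $e=\frac12\dist^2(\cdot,\conv Y)$ satisfies
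\[e=(\sigma+g)^*\in\C\quad\text{and}\quad-e=(\sigma^*+g)^*-g\in\C.\]
Strict convexity of $\norm\cdot^2$ gives $X=\{z:e(z,\norm z^2)=0\}$. It therefore suffices to show that the family of all these functions $e$ is tame.

The equation $y=e(x)$ can be written as $y\geq e(x)$, $y'\geq-e(x')$, $x'=x$, $y'=-y$. So each nonempty compact feasible set of this family is homeomorphic to a compact set $Z$ with $\delta_Z\in\C$. The proof of (iii)$\Rightarrow$(iv) in Theorem~\ref{t:main} shows that $Z$ has finitely many components, and that theorem applies.\endproof

Finally, we show that the four operations of \cite{WW} alone, with polynomial inner maps, do not force tameness.

\begin{example}\label{e:wild}
Define
\[r(x)=-\sum_{k=1}^\infty2^{-k}\max\{x-1/k,0\},\qquad f(x)=e^x+r(x).\]
Let $\C_+$ consist of the finite minima of functions $F=\sum_{i=1}^mc_i\,f\circ p_i+P$, where $m\geq0$, $c_i>0$, and $p_i,P$ are polynomials. Then $\C_+$ is a calculus of locally Lipschitz functions, closed under composition with polynomial maps. Each member has a KL exponent at every point, but $f$ is not tame.
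\end{example}
\proof The closure properties are clear. The function $f$ is not tame, since it is nondifferentiable exactly at the points $1/k$.

By the minimum rule \cite[Theorem 3.1]{LP}, it suffices to find a KL exponent of $F$ at a point $\bar z$. Near each nonzero point, $r$ is a minimum of two affine functions. Using the minimum rule again, we may replace $F$ by $F_0+R$, where $P_0$ is a polynomial, $J=\{i:p_i(\bar z)=0\}$ and
\[F_0=\sum_{i=1}^mc_ie^{p_i}+P_0,\qquad R=\sum_{i\in J}c_i\,r\circ p_i.\]
For $0<|x|\leq1$, both $|r(x)|$ and the local Lipschitz modulus of $r$ at $x$ are at most $2^{1-1/|x|}$, and both vanish at $0$. If $\nabla F_0(\bar z)\neq0$, the exponent $0$ therefore works. Let $\nabla F_0(\bar z)=0$.

We claim that each $p_i$ is constant on the critical set of $F_0$ near $\bar z$. Otherwise the curve selection lemma gives an analytic arc $z(\tau)$ of critical points, with $z(0)=\bar z$, on which not all $x_i=p_i(z(\tau))$ are constant. Put $y_i=c_ie^{x_i}$. Let $\xi_1,\ldots,\xi_d$, $d\geq1$, be a basis of the additive group generated by the series $x_i-x_i(0)$, and put $\eta_a=e^{\xi_a}$. Write $x_i=x_i(0)+\ip{n_i}{\xi}$ with vectors $n_i\in\mathbb Z^d$, which span $\R^d$.

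The field $\mathbb K=\R(z,y)$ contains $\xi$ and $\eta$. Criticality implies $\sum_iy_iDx_i=-D(P_0(z))$ for every derivation $D$ of $\mathbb K$ over $\R$. Using this identity for $D$, $D'$ and their commutator, we obtain
\[0=\sum_i(Dy_i\,D'x_i-D'y_i\,Dx_i)=\sum_{a,b}H_{ab}\Big(\frac{D\eta_a}{\eta_a}D'\xi_b-\frac{D'\eta_a}{\eta_a}D\xi_b\Big),\qquad H=\sum_iy_in_in_i^T.\]
Since all $c_i$ are positive, $H$ is positive definite at $\tau=0$, hence invertible over $\mathbb K$. So the vectors $(D\xi,D\eta/\eta)$ form an isotropic subspace of $\mathbb K^{2d}$ for a nondegenerate alternating form, and this subspace has dimension at most $d$. In characteristic zero, its dimension is the transcendence degree of $\R(\xi,\eta)$. This contradicts Fact~\ref{f:ax} and proves the claim.

The \L ojasiewicz inequalities~\cite[Section 6]{BM} now give $N$, $c$ and $\theta\in[\frac12,1)$ such that, near $\bar z$,
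\[|p_i|^N\leq c\norm{\nabla F_0}\quad(i\in J),\qquad|F_0-F_0(\bar z)|^\theta\leq c\norm{\nabla F_0}.\]
By the first inequality, $|R|$ and the local Lipschitz modulus of $R$ are $O(\norm{\nabla F_0}^2)$. Hence, near $\bar z$, we have $\dist(0,\partial(F_0+R))\geq\frac12\norm{\nabla F_0}$ and $|F_0+R-F_0(\bar z)|^\theta=O(\norm{\nabla F_0})$. So $\theta$ is a KL exponent.\endproof

\section{Conclusion}\label{s:con}
We have shown that o-minimality is necessary, as well as sufficient, for an unconditional calculus of the KL property that allows equality constraints or changes of sign. Outside the tame setting, some restriction on the rules is therefore unavoidable. The proof also gives a test for o-minimality that applies to arbitrary continuous functions. The following questions remain open:
\begin{itemize}
\item Theorems~\ref{t:lip} and~\ref{t:exp} assume local Lipschitz continuity, whereas Theorem~\ref{t:main} does not. Do they hold for continuous functions?
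\item Example~\ref{e:wild} shows that a calculus of KL functions need not be tame. Must its locally Lipschitz members at least be $C^1$ on a dense open set?
\end{itemize}

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}
\counterwithin{theorem}{subsection}
Condition (\ref{F}) is assumed throughout the Appendix.

\subsection{Supplementary lemmas}
We say that a $\K_\sigma$-set has \emph{dimension at most $d$} if each of its coordinate projections onto $\R^{d+1}$ is null.

\begin{lemma}\label{l:dim}
Let $E\subseteq\Rn\times\R^k$ be a $\K_\sigma$-set with countable fibers over $\Rn$. If its projection to $\Rn$ has dimension at most $d$, then so does $E$.
\end{lemma}
\proof Adding one coordinate at a time, we may assume $k=1$. Only projections that retain the last coordinate need attention, say the one onto $(x_1,\ldots,x_d,x_{n+1})$. By Fubini's theorem, for almost every $(x_1,\ldots,x_d)$, each $x_i$ with $d<i\leq n$ takes a null set of values on the corresponding fiber of $E$. These sets of values are $\K_\sigma$-sets, hence countable. So $x_{n+1}$ also takes countably many values there, and the projection is null.\endproof

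\begin{lemma}\label{l:three}
Let $\beta:[0,1]\to\R^3$ parametrize a bridge, and let $\Psi$ be given by (\ref{Psi}), with continuous coefficients $\lambda_i\in[\frac14,\frac34]$. Then there are $0<a<\frac12<b<1$ such that $R(\tau)=\Psi(\beta(\tau_1),\beta(\tau_2),\beta(\tau_3))$ has degree $\pm1$ on
\[\Omega=\{\tau:0<\tau_1<\tau_2<\tau_3<1,\ a<\tau_2<b\}.\]
\end{lemma}
\proof For small $c>0$, let $a$ be the last point of $[0,\frac12]$, and $b$ the first point of $[\frac12,1]$, at which $q\circ\beta=c$. Then $q\circ\beta\geq c$ on $[a,b]$, and $a\to0$, $b\to1$ as $c\to0$.

The closure of $\Omega$ is a cube in the coordinates $\tau_1/\tau_2$, $(\tau_3-\tau_2)/(1-\tau_2)$ and $\tau_2$. We have $R_1<0$ on the face $\tau_1=0$ and $R_1>0$ on the face $\tau_1=\tau_2$. Likewise $R_2>0$ on $\tau_3=\tau_2$ and $R_2<0$ on $\tau_3=1$.

On the face $\tau_2=a$, the equation $R_2=0$ gives $q(\beta(\tau_3))<c$, so $\tau_3>b$. Since $\beta(0)\neq\beta(1)$, this forces $R_3<0$ when $c$ is small. In the same way, $R_1=0$ forces $R_3>0$ on the face $\tau_2=b$.

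Consequently, the linear homotopy from $R$ to $(R_1,R_2,\tau_2-\frac12)$ has no zeros on the boundary. Each component of the latter map has strictly opposite signs on its own pair of opposite faces, so the degree is $\pm1$.\endproof

A planar set $A$ \emph{flips} across the graph of $\gamma$ at $s_0$ if, near $(s_0,\gamma(s_0))$ and apart from points of $\Gamma$, it consists of the points on exactly one side of the graph. Step 2 of the next proof is the parity argument known from the mountain climbing problem; see~\cite{GPY}.

\begin{lemma}\label{l:plane}
Let $(A,\Gamma)$ be an admissible pair in the $(s,y)$-plane. Suppose that $\Gamma$ meets every vertical line in a finite set, that all bridges have height at least $\eta>0$, and that $\nu(s)\geq2N$ for some $s$. Then there are $N$ bridges and a finite set $\Sigma\subseteq\R$ with the following properties. The bridges meet each other only over $\Sigma$. Near each of its points over $s_0\notin\Sigma$, each of them is the graph of a continuous map $s\mapsto(\gamma(s),\hat\gamma(s))$, and $A$ flips across the graphs of $\gamma$ and $\hat\gamma$ at $s_0$.
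\end{lemma}
\proof \textbf{Step 1: The coordinate $s$ is piecewise strictly monotone on every arc in $\Gamma$.} Let $\tau\mapsto(s(\tau),y(\tau))$ parametrize the arc. The function $s$ has finite level sets. We claim that it is increasing on every interval $[a,b]$ whose subarc has diameter less than $\eta$ and on whose interior $s(a)<s<s(b)$.

If not, choose $a'<b'$ in $[a,b]$ maximizing $s(a')-s(b')>0$. Then $a<a'<b'<b$, and $s(b')\leq s\leq s(a')$ on $[a',b']$. For $\theta\in[0,1]$, put $a_\theta=(1-\theta)a'+\theta a$ and $b_\theta=(1-\theta)b'+\theta b$. Consider the broken line from $(a_\theta,a_\theta)$ through $(a_\theta,b_\theta)$ to $(b_\theta,b_\theta)$. These lines define a continuous map from a square to pairs $(\tau,\hat\tau)$, with $\tau=\hat\tau$ only on the left and right sides. The function $s(\hat\tau)-s(\tau)$ is nonpositive for $\theta=0$ and nonnegative for $\theta=1$. By Fact~\ref{f:top}(iii), it vanishes on a compact connected set joining those sides.

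Send each pair in this set to $(s(\tau),\min\{y(\tau),y(\hat\tau)\},\max\{y(\tau),y(\hat\tau)\})$. We get a compact connected set $C\subseteq\Gamma^{[2]}$ on which $q<\eta$. The set $C\cap\{q=0\}$ consists of two nonempty compact parts, lying over the disjoint subarcs with parameters in $[a,a']$ and $[b',b]$.

Choose an open neighborhood $U$ of $C$ in $\Gamma^{[2]}$ so small that $q<\eta$ on $U$ and $U\cap\{q=0\}$ splits accordingly into two parts at positive distance. The $\K$-set $\Gamma^{[2]}$ is locally connected, so by Fact~\ref{f:top}(i) an arc in $U$ joins these two parts. From its last visit to the first part until its next visit to the second, this arc is a bridge of height less than $\eta$. This contradiction proves the claim.

The same claim holds for $-s$. Now fix a parameter $a$. For small $\varepsilon>0$, the function $s-s(a)$ has constant sign on $(a,a+\varepsilon]$. Taking for $b$ the first maximizer of $|s-s(a)|$ on this interval, we see that $s$ is strictly monotone on $[a,b]$. The same argument works to the left of $a$, and compactness completes the step.

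\textbf{Step 2: Simple closed curves yield bridges.} Let $J\subseteq\Gamma$ be a simple closed curve. By Step 1, $s$ has $2k$ local extrema on $J$ for some $k\geq1$. We call them turning points. The closure of $J^{[2]}\cap\{q>0\}$ is a finite graph, whose vertices lie over the values of $s$ at the turning points.

At a point of $J$, the numbers $(l,r)$ of branches going left and right are $(1,1)$, $(2,0)$ or $(0,2)$. A vertex with $q>0$, formed by points of types $(l,r)$ and $(\hat l,\hat r)$, has degree $l\hat l+r\hat r$, which is even. The vertices with $q=0$ correspond to the $2k$ turning points and have degree one. So these vertices can be joined in pairs by $k$ edge-disjoint paths. Each path is a bridge. In particular, $J$ has diameter at least $\eta$.

\textbf{Step 3: The union $G$ of all simple closed curves in $\Gamma$ is a finite graph.} Since $\Gamma$ is a null $\K$-set, almost every horizontal line meets it in a finite set. Cover $\Gamma$ by a rectangular grid with closed cells of diameter less than $\eta$, whose lines meet $\Gamma$ in a finite set $V$.

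By Step 2, no cell contains a simple closed curve of $\Gamma$. Hence, within a cell, two points are joined by at most one arc of $\Gamma$, and two arcs of $\Gamma$ have connected or empty intersection. Every simple closed curve in $\Gamma$ is a union of arcs, each lying in one cell and joining two distinct points of $V$. There are finitely many such arcs, and those in one cell form a finite forest. So $G$ is a finite graph. By Step 1, we may subdivide it so that each edge is the graph of a continuous function of $s$. Let $\Sigma$ be the set of $s$-coordinates of its vertices.

\textbf{Step 4: Counting.} By Fact~\ref{f:top}(ii), two points outside $\Gamma$ that lie in the same face of $G$ are not separated by $\Gamma$. So both belong to $A$ or neither does. Since $\Gamma$ is null, this colors the faces of $G$ with two colors.

Let $G_0$ be the union of the edges with different colors on their two sides. The set $A$ flips across these edges. All vertices of $G_0$ have even degree, so $G_0$ is a union of edge-disjoint simple closed curves. Some vertical line meets $G_0$ in at least $2N$ points, while a curve with $2k$ turning points meets it in at most $2k$ points. Applying Step 2 to each of the curves gives at least $N$ bridges with the stated properties.\endproof

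\subsection{From uniform bounds to an o-minimal structure}
By moving minimizations and maximizations to the front, one sees that min-max functions are closed under linear combinations, maxima, minima and absolute values. They are also closed under polynomial substitutions and under partial minimization or maximization over boxes.

A \emph{$\V$-set} is a compact set that is the zero set of a min-max function. The $\V$-sets are closed under intersections, products and coordinate projections. They include the $\K$-sets, and the sets $\{x\in B:v(x)\geq0\}$ for boxes $B$ and min-max functions $v$.

\begin{lemma}\label{l:V}
If $K\subseteq\R\times\R^p$ is a $\V$-set, then the number of components of $K_t$ is bounded independently of $t$.
\end{lemma}
\proof Write $|\cdot|$ for Lebesgue measure. Call a bounded measurable set $E\subseteq\Rn$ \emph{approximable} if there is an admissible pair $(A,\Gamma)$ in some $\Rn\times\R^k$ such that $\{t:|A_t\triangle E|<\varepsilon\}$ has positive measure for every $\varepsilon>0$. The complement of an approximable set in a box is approximable. Write points of $\Rn$ as $(x,y)$, where $y$ is any one coordinate, and let $E_x$, $A_{x,t}$ and $\Gamma_{x,t}$ denote sections in the $y$-direction. We prove two properties of an approximable set $E$.

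\emph{(a) There is $N$ such that almost every $E_x$ is, up to a null set, a union of at most $N$ intervals.}

Call $t$ good if $\Gamma_{x,t}$ is finite for almost every $x$. Almost every $t$ is good. By Proposition~\ref{p:unif}, there is $N$ such that $A_{x,t}$ is a union of at most $N$ intervals, up to a finite set, whenever $\Gamma_{x,t}$ is finite. Take good $t_j$ with $|A_{t_j}\triangle E|\to0$. Along a subsequence, $|A_{x,t_j}\triangle E_x|\to0$ for almost every $x$. For each such $x$, the endpoints converge along a further subsequence, which gives (a).

\emph{(b) The set $E^*=\{x:|E_x|>0\}$ is approximable.}

Let $S$ be a finite union of bounded open intervals with disjoint closures. For $\tau>0$, put
\[\Delta(S,\tau)=\sum_{a\text{ a left endpoint}}1_S(a+\tau)-\sum_{b\text{ a right endpoint}}1_S(b+\tau).\]
We use the same notation for sets that differ from $S$ by a null set. For small $\tau$, the value $\Delta(S,\tau)$ is the number of intervals of $S$. Suppose that finitely many disjoint intervals $[a_i,b_i]$ contain all endpoints of $S$ in their interiors, while the intervals $[a_i+\tau,b_i+\tau]$ contain none. Then
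\begin{equation}\label{Delta}
\Delta(S,\tau)=\sum_i\big(1_S(b_i)-1_S(a_i)\big)1_S(a_i+\tau).
\end{equation}

The $\K$-set
\[\Gamma'=\{(x,\tau,t):0\leq\tau\leq1,\ \Gamma_{x,t}\cap(\Gamma_{x,t}-\tau)\neq\varnothing\}\]
is null by Fubini's theorem. At a point outside $\Gamma'$ with $0<\tau<1$, cover $\Gamma_{x,t}$ by the interiors of finitely many disjoint intervals $[a_i,b_i]$ whose translates by $\tau$ miss $\Gamma_{x,t}$. As $\Gamma$ is compact, the same intervals work at all nearby points. By (\ref{Delta}), $\Delta(A_{x,t},\tau)$ agrees almost everywhere with a locally constant function on $\{0<\tau<1\}\setminus\Gamma'$. Let $A'$ be the set where this function is positive. It is bounded, and its boundary lies in $\Gamma'\cup\{\tau=0\}\cup\{\tau=1\}$. So $A'$ belongs to an admissible pair.

We claim that, as $|A_t\triangle E|\to0$ with $t$ good,
\begin{equation}\label{conv}
\big|\{(x,\tau):0<\tau<1,\ \Delta(A_{x,t},\tau)\neq\Delta(E_x,\tau)\}\big|\to0.
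\end{equation}
By passing to subsequences as in (a) and using dominated convergence, it suffices to consider one $x$ with $|A_{x,t_j}\triangle E_x|\to0$, for which the endpoints of $A_{x,t_j}$ converge to the points of a finite set $T$. If $\tau\notin T-T$, then (\ref{Delta}), with small intervals around $T$, gives $\Delta(A_{x,t_j},\tau)=\Delta(E_x,\tau)$ for large $j$. This proves (\ref{conv}).

Given $\varepsilon>0$, choose $\tau_0\in(0,1)$ such that $\{x:\Delta(E_x,\tau)>0\}$ differs from $E^*$ by measure less than $\varepsilon/2$ for all $\tau<\tau_0$. By (\ref{conv}), the inequality $\int_0^{\tau_0}|A'_{(\tau,t)}\triangle E^*|\,d\tau<\varepsilon\tau_0$ holds for a set of $t$ of positive measure. So $|A'_{(\tau,t)}\triangle E^*|<\varepsilon$ on a set of $(\tau,t)$ of positive measure, which proves (b).

Now let $v$ be a min-max function. We show that the part of $\{(z,r):v(z)<r\}$ in any box is approximable. For a term this holds because its graph over a box is a null $\K$-set. Minimization over $[0,1]$ replaces the set $E$ by $E^*$, by continuity. Maximization is handled by taking complements before and after, since graphs are null.

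Finally, let $K$ be the zero set of $v\geq0$. If $K_t$ has at least $k$ components, there are points $a_1<c_1<a_2<\cdots<a_k$ with $v(a_i,t)=0<v(c_i,t)$. Hence, for an open set of $(t',r)$ near $(t,0)$, the set $\{y:v(y,t')<r\}$ contains neighborhoods of the $a_i$ and misses neighborhoods of the $c_i$. Property (a), applied in a fixed large box, bounds $k$.\endproof

Say that a $\V$-set $K\subseteq\Rn\times\R^p$ \emph{$d$-separates} a set $A\subseteq\Rn$ if the following holds. For every finite set $S\subseteq A$, and every finite union $C$ of boxes of dimension at most $d$ with $C\cap A=\varnothing$, there is $t$ such that
\[S\subseteq K_t\quad\text{and}\quad K_t\cap C=\varnothing.\]
The device of intersecting two fibers in the next proof is inspired by the treatment of externally definable sets by Baisalov and Poizat~\cite{BP}; see also~\cite{CS}.

\begin{proposition}\label{p:struct}
There is an o-minimal structure containing all $\V$-sets in which every bounded definable subset of $\Rn$ is $n$-separated by a $\V$-set.
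\end{proposition}
\proof Let $\D$ be the class of sets that are $0$-separated by some $\V$-set. Its members are bounded, and it contains the $\V$-sets.

\textbf{Step 1: If $K$ $(d-1)$-separates $A$, then $\{(x,t,t'):x\in K_t\cap K_{t'}\}$ $d$-separates $A$.} Let $S$ and $C=C_1\cup\cdots\cup C_l$ be given. For each box $C_i$, choose a coordinate function $\pi_i$ that is nonconstant on $C_i$, or any coordinate if $C_i$ is a point. The slices $C_i\cap\{\pi_i=a\}$ have dimension at most $d-1$. By Lemma~\ref{l:V}, the compact sets $T_i(t)=\pi_i(K_t\cap C_i)$ have a bounded number of components.

For $j\in\N$, choose $t_j$ such that $K_{t_j}$ contains $S$ and misses the finitely many slices with $ja\in\mathbb Z$. The components of $T_i(t_j)$ then have length less than $1/j$. After passing to a subsequence, there are finite sets $L_i$ such that every neighborhood of $L_i$ contains $T_i(t_j)$ for large $j$.

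Choose $t$ such that $K_t$ contains $S$ and misses the slices of $C_i$ with $a\in L_i$, for every $i$. The compact set $T_i(t)$ misses $L_i$, so it misses $T_i(t_j)$ for large $j$. Hence $K_t\cap K_{t_j}$ contains $S$ and misses $C$.

Thus every member of $\D$ is $d$-separated by a $\V$-set, for every $d$.

\textbf{Step 2: Closure properties of $\D$.} The class $\D$ is closed under permutations of coordinates. It is closed under intersections and products, as one sees from the families $K_t\cap K'_{t'}$ and $K_t\times K'_{t'}$.

Let $A\in\D$ be $0$-separated by the zero set $K$ of $v\geq0$, and let $B$ be a box. Choose a box $B'$ whose interior contains the projection of $K$ to the parameter space. Then every fiber of $K$ occurs for some $t\in B'$. The $\V$-set
\[\{(x,t,\varepsilon)\in B\times B'\times[0,1]:v(x,t)\geq\varepsilon\}\]
$0$-separates $B\setminus A$. Indeed, let $S\subseteq B\setminus A$ and $C$ be finite, with $C\cap B\subseteq A$. Choose $t\in B'$ such that $K_t$ contains $C\cap B$ and misses $S$, and then take $\varepsilon>0$ small.

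Let $\pi$ omit the last coordinate. By Step 1, $A$ is $1$-separated by a $\V$-set $K$, whose points have all their coordinates in some interval $[-R,R]$. Then the family $\pi(K_t)$ $0$-separates $\pi(A)$. To see this, lift the finitely many prescribed points of $\pi(A)$ to $A$, and replace each excluded point $x$ by the segment $\{x\}\times[-R,R]$.

If a set $A\subseteq\R$ in $\D$ has at least $k$ components, then there are $2k-1$ points lying alternately inside and outside $A$, starting inside. So some fiber of a $\V$-set that $0$-separates $A$ has at least $k$ components. By Lemma~\ref{l:V}, $A$ is a finite union of points and intervals.

\textbf{Step 3: The structure.} By Step 2, $\D$ is closed under finite unions and differences, and contains all bounded semialgebraic sets. Let $\kappa(x)=x/(1+|x|)$, applied coordinatewise, and declare $A\subseteq\Rn$ definable if $\kappa(A)\in\D$. Step 2 shows that this is an o-minimal structure. The graph of $\kappa$ over any box belongs to $\D$. Hence a bounded set is definable if and only if it belongs to $\D$, and Step 1 completes the proof.\endproof

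\end{document}
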